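\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsfonts,amsmath}

\newcommand{\re}{\mathop{\mathfrak{Re}}\nolimits}
\newcommand{\sym}{\mathop{\mathsf{sym}}\nolimits}
\newcommand{\rank}{\mathop{\mathsf{rank}}\nolimits}
\newcommand{\diag}{\mathop{\mathrm{diag}}\nolimits}
\newcommand{\M}{{\mathcal M}}
\newcommand{\T}{{\mathcal T}}
\newcommand{\Sys}{{\mathcal S}}
\newcommand{\J}{{\mathcal J}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\sH}{{\mathsf H}}
\newcommand{\sT}{{\mathsf T}}
\newenvironment{proof}{\par\noindent{\bf Proof:} }{\hfill$\Box$\par\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Componentwise robust port-Hamiltonian representations of passive systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

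\begin{document}
\maketitle

\begin{abstract}
We look for representations of a passive system that remain passive when every coefficient suffers an independent relative error. Descriptor and non-minimal realizations are allowed. Let an $m\times m$ rational transfer function of degree $n$ have norm at most $1$ and Hermitian part at least $\delta I$ in the right half-plane. We show that it has a port-Hamiltonian realization that tolerates relative errors up to a level depending only on $m$ and $\delta$, and not on $n$ or on the poles. The dimension is linear in $n$ for complex realizations; for real ones our bound is exponential. The proof shows that all these transfer functions arise from one fixed, strictly dissipative, static multiport by terminating it with uncoupled passive one-ports. The level obtained is polynomial in $\delta$ for fixed $m$, but very small. A second realization, with only $n$ storage elements, tolerates $\delta/(700(n+1)\sqrt m)$, and for $m\ge2$ no general bound can exceed $\sqrt2\,\delta$. As a by-product, contractive unital representations of $H^\infty$ are completely contractive.
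\end{abstract}

\section{Introduction}

We study linear time-invariant systems in descriptor form,
\begin{equation}\label{sys}
\begin{array}{rcl} E\dot x&=&Ax+Bu,\\ y&=&Cx+Du,\end{array}
\end{equation}
with $E,A\in\F^{N\times N}$, $B\in\F^{N\times m}$, $C\in\F^{m\times N}$ and $D\in\F^{m\times m}$, where $\F$ is $\R$ or $\C$. We write $\M:=\{E,A,B,C,D\}$ for the model and call $N$ its \emph{dimension}. The model is \emph{standard} if $E=I$. The McMillan degree of the transfer function $\T(s)=D+C(sE-A)^{-1}B$ is denoted by $n$.

A passive system \cite{Wil72} has many realizations, and they differ in how easily errors in the coefficients destroy passivity. Beattie, Mehrmann and Van Dooren \cite{BeaMV18} asked which realization is the most robust. They measured robustness by the normwise passivity radius of \cite{OveV05} and proposed the port-Hamiltonian (pH) realization at an analytic center of the Kalman--Yakubovich--Popov (KYP) inequality; see also \cite{BanMNV19}. Among the open issues, they listed singular KYP matrices, non-minimal systems and descriptor models. The largest normwise radius among minimal standard realizations was determined in \cite{MehV20}. Nearly optimal descriptor realizations, with $E$ left unperturbed, were recently given in \cite{BenPV26}.

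Normwise robustness is limited by the dynamics. If $\lambda_1,\dots,\lambda_n$ are the poles, then every standard realization has $\|A\|\ge\max|\lambda_i|$, and it becomes unstable once a multiple of the identity larger than $\min|\re\lambda_i|$ is added to $A$. Its relative radius is therefore at most
\begin{equation}\label{normwise}
\min|\re\lambda_i|\,/\max|\lambda_i|,
\end{equation}
which is tiny for stiff systems and for sharp resonances. Rounding errors and component tolerances, however, are relative to the individual coefficients \cite{Hig02}. We therefore ask the question of \cite{BeaMV18} for the \emph{componentwise} passivity radius. As there, the perturbations need not respect any symmetry of the model.

Our main result is that the dynamics then imposes no limit. If $\|\T\|\le1$ and the Hermitian part of $\T$ is at least $\delta I$ in the right half-plane, then $\T$ has a pH realization whose componentwise radius is at least
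\begin{equation}\label{eps0}
\varepsilon_0(m,\delta):=\Big(\frac{\delta}{32m}\Big)^{1000m},
\end{equation}
whatever the degree and the poles. We have not tried to optimize the exponent. The point is that a fixed number of digits suffices to keep all these systems passive, even as $n\to\infty$. For fixed $m\ge2$ this number is of order $\log(1/\delta)$ as $\delta\to0$, and that order cannot be improved. We know of no earlier bound of this kind.

The closest earlier work is in network and filter synthesis. For one port, the methods of Brune \cite{Bru31,Bau58} and of Bott and Duffin \cite{BotD49} give realizations whose graph is a tree, and the scaling argument used for sign stability \cite{QuiR65} shows that these tolerate all sign-preserving errors. Multiports lead to cycles in the graph, and an error on a cycle can create energy. Wave digital and orthogonal filters \cite{Fet86,DepD80} stay passive under quantization as long as their lossless sections keep their structure. When we perturb all entries of such a cascade, we obtain a radius of order $\delta/n$ for fixed $m$. Removing the factor $1/n$ needs a different construction, in which every $\T$ is built from a bounded number of bounded one-ports. This is related to the factorizations in \cite{BleP91}, whose length is not controlled.

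The paper proceeds as follows. Section~\ref{sec:prelim} fixes the notation and shows how one-ports are realized by trees. Section~\ref{sec:junction} constructs a universal dissipative junction. Section~\ref{sec:radius} derives the bounds for the componentwise radius. Section~\ref{sec:other} gives a consequence for von Neumann's inequality, Section~\ref{sec:ex} contains two examples, and Section~\ref{sec:concl} lists open questions.

\section{Positive realness, port-Hamiltonian descriptor systems, and trees}\label{sec:prelim}

We write $\sym M:=\frac12(M+M^\sH)$, $\|M\|$ for the spectral norm, $|M|$ for the matrix of absolute values, and $\C_+$ for the open right half-plane. We denote by $\mathcal{RH}$ the algebra of rational functions with coefficients in $\F$ that have no pole in the closed right half-plane or at infinity. By the maximum principle, upper bounds for the norm and lower bounds for the Hermitian part of a matrix over $\mathcal{RH}$ need only be checked on the imaginary axis. If such a matrix has Hermitian part at least $cI$ with $c>0$, then it is invertible over $\mathcal{RH}$ and its inverse has norm at most $1/c$.

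\subsection{Positive-real and port-Hamiltonian systems}

A rational function $\T$ is \emph{positive real} if it is analytic in $\C_+$ and $\sym\T(s)\ge0$ there. For $\F=\C$ we do not require real coefficients. For $0<\delta\le1$ let
\[
\PP(m,\delta):=\{\T\in\mathcal{RH}^{m\times m}\mid \|\T(s)\|\le1,\ \sym\T(s)\ge\delta I \mbox{ for } s\in\C_+\}.
\]
Every $\T$ over $\mathcal{RH}$ whose Hermitian part is positive definite on the imaginary axis and at infinity is a positive multiple of a member of such a class. Positive multiples do not affect our results.

The transfer function of (\ref{sys}) is the Schur complement of $sE-A$ in
\[
\Sys(s):=\begin{bmatrix}sE-A&-B\\ C&D\end{bmatrix}.
\]
We call the last $m$ indices of this matrix the \emph{ports}. The model is \emph{port-Hamiltonian} (cf.\ \cite{BeaMXZ18}) if there is an invertible $Q$ with
\begin{equation}\label{pH}
Q^\sH E=E^\sH Q\ge0,\qquad \sym\left(\begin{bmatrix}Q^\sH&0\\0&I_m\end{bmatrix}\Sys(0)\right)\ge0 .
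\end{equation}
The second condition is the KYP inequality. The function $\frac12x^\sH Q^\sH Ex$ is then a storage function, and $\T$ is positive real if $sE-A$ is invertible in $\C_+$.

\begin{definition}{\rm
For $0\le\varepsilon<1$, an \emph{$\varepsilon$-perturbation} of $\M$ multiplies the real part and the imaginary part of each entry of $E,A,B,C,D$ by its own factor in $[1-\varepsilon,1+\varepsilon]$. The \emph{componentwise passivity radius} $\rho_\M$ is the supremum of those $\varepsilon$ for which every $\varepsilon$-perturbation has a regular pencil and a positive-real transfer function.

We call $\M$ \emph{robustly pH at level $\varepsilon_*$} if for all $\varepsilon<\varepsilon_*$, every $\varepsilon$-perturbation has $sE-A$ invertible in $\C_+$ and satisfies (\ref{pH}) for some positive diagonal $Q$, which may depend on the perturbation.}
\end{definition}

A model that is robustly pH at level $\varepsilon_*$ has $\rho_\M\ge\varepsilon_*$. Both notions concern passivity only. They do not say that the perturbed transfer function is close to $\T$.

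\subsection{Tree pencils}

A \emph{tree pencil} is a matrix $\J+\diag(e_is+c_i)$ with the following properties. The matrix $\J$ is real and skew-symmetric, and its graph is a rooted tree. Moreover $e_i\ge0$, $c_i\in\F$ and $\re c_i\ge0$ for all $i$, and $e_i+\re c_i>0$ at every leaf other than the root. Eliminating indices from the leaves inwards gives the pivots
\begin{equation}\label{pivot}
f_i(s)=e_is+c_i+\sum_{j\ \mathrm{child\ of}\ i}\J_{ij}^2/f_j(s).
\end{equation}
By induction, $\re f_i>0$ in $\C_+$ at every index other than the root. The pivot at the root is called the \emph{value} of the pencil. The next lemma restates classical synthesis results.

\begin{lemma}\label{lem:tree}
Every scalar positive-real function $f$ over $\F$ is the value of a tree pencil over $\F$. If $\F=\C$ and $f$ has degree $n$, then at most $2n+1$ indices are needed, and at most $n$ of them have $e_i>0$.
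\end{lemma}
\begin{proof}
Merging the roots of two pencils adds their values. If a value has positive real part in $\C_+$, then attaching a new root with zero diagonal entry inverts it.

For $\F=\R$ we use the Bott--Duffin theorem \cite{BotD49}: every nonzero real rational positive-real function is the impedance of a series-parallel network of positive resistors, inductors and capacitors. It is therefore built from positive constants and positive multiples of $s$ by sums and inverses.

For $\F=\C$ we use induction on $n$, the case $n=0$ being trivial. If $f$ has a pole on the extended imaginary axis, its principal part there is $es$ or $1/(es-\imath e\omega)$ with $e>0$. Subtracting it leaves a positive-real function of degree $n-1$. This step uses at most one new index. Otherwise let $\re f$ attain its minimum over the extended axis at a point where $f=c$. Then $f=c+1/g$, where $g$ is positive real of degree $n$ and has a pole at that point. This uses one more index.
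\end{proof}

In the real case the size of the Bott--Duffin network grows exponentially with the degree; see \cite{Hug17} for a discussion of its non-minimality.

\section{A universal dissipative junction}\label{sec:junction}

The aim of this section is the following structure theorem.

\begin{theorem}\label{thm:junction}
For all $m\ge1$ and $0<\delta\le1$ there are an integer $M$ and a constant real matrix $\Gamma=\left[\begin{smallmatrix}\Gamma_{11}&\Gamma_{12}\\ \Gamma_{21}&\Gamma_{22}\end{smallmatrix}\right]$ of size $M+m$, depending only on $m$ and $\delta$, such that
\begin{equation}\label{strict}
\lambda_{\min}(\sym\Gamma)\ge3\,\varepsilon_0(m,\delta)\,\big\||\Gamma|\big\|>0
\end{equation}
and such that every $\T\in\PP(m,\delta)$ can be written as
\begin{equation}\label{lft}
\T=\Gamma_{22}-\Gamma_{21}\big(\Gamma_{11}+\diag(f_1,\dots,f_M)\big)^{-1}\Gamma_{12}
\end{equation}
with scalar positive-real functions $f_i\in\mathcal{RH}$. Their degrees are at most $c(m,\delta)\,n$, where $n$ is the degree of $\T$.
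\end{theorem}

The essential point is the strictness in (\ref{strict}). To see the difficulty, take a symmetric function $Y$ and approximate $\re Y(\imath\omega)$ by $\sum_k\phi_k(\omega)v_kv_k^\sT$, with fixed directions $v_k$ and bounded weights $\phi_k\ge0$. Each $\phi_k$ is the real part of a scalar positive-real function. But the imaginary part of that function is a Hilbert transform, and it cannot be bounded independently of the degree.

We will reduce these imaginary parts modulo a large period. This spoils the real parts in narrow zones, where we restore passivity by adding a large scalar impedance. Since that changes the \emph{inverse} of $Y$ only by a bounded amount, an average of the inverses over shifted copies of the zones has a small error. Averaging over shifted partitions is a familiar device from approximation algorithms \cite{HocM85}.

\subsection{Two lemmas}

Let ${\bf e}_1,\dots,{\bf e}_p$ be the standard basis of $\R^p$ and put $w_{rt}^\pm:=({\bf e}_r\pm{\bf e}_t)/\sqrt2$. For a symmetric matrix $\Delta=\Delta^\sT\in\C^{p\times p}$, the Hermitian part is the entrywise real part $\re\Delta$.

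\begin{lemma}\label{lem:polar}
For $\Delta=\Delta^\sT\in\C^{p\times p}$ and $\psi\in\C$,
\[
\Delta+p\psi I=\sum_r(\psi+\Delta_{rr})\,{\bf e}_r{\bf e}_r^\sT+\sum_{r<t}\sum_\pm(\psi\pm\Delta_{rt})\,w_{rt}^\pm(w_{rt}^\pm)^\sT .
\]
All $p^2$ coefficients have real part at least $\re\psi-\|\re\Delta\|$.
\end{lemma}
\begin{proof}
The two projectors $w_{rt}^\pm(w_{rt}^\pm)^\sT$ have sum ${\bf e}_r{\bf e}_r^\sT+{\bf e}_t{\bf e}_t^\sT$ and difference ${\bf e}_r{\bf e}_t^\sT+{\bf e}_t{\bf e}_r^\sT$.
\end{proof}

The reduction modulo a period is done by smoothed sawtooth functions. For an integer $d\ge2$ and $j=1,\dots,d$, put $c_{jr}:=(1-|r|/d)\cos(2\pi jr/d)$ and define the real Laurent polynomials
\[
F_j(x):=\sum_{|r|<d}c_{jr}x^r,\qquad h_j(x):=\sum_{0<|r|<d}\frac{c_{jr}}{r}\,x^r .
\]

\begin{lemma}\label{lem:fejer}
Let $|\zeta|=1$ and $x=e^{-t}\zeta$ with $0\le t\le1/d$.
\begin{itemize}
\item[(a)] We have $F_j(\zeta)\ge0$. For $\beta>0$, at most $2+2\sqrt{d/\beta}$ indices $j$ have $F_j(\zeta)>\beta$.
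\item[(b)] We have $|F_j(x)|\le6d$, $|h_j(x)|\le6d$, and
\[
|F_j(x)-F_j(\zeta)|\le2d^2t,\qquad \big|\re h_j(x)-t(1-F_j(\zeta))\big|\le d^2t^2 .
\]
\end{itemize}
\end{lemma}
\begin{proof}
Write $\zeta=e^{\imath\vartheta}$. Then $F_j(\zeta)$ is the mean of the values of the Fej\'er kernel at $\vartheta\pm2\pi j/d$. At $\theta\in[-\pi,\pi]$ this kernel lies between $0$ and $\pi^2/(d\theta^2)$. So $F_j(\zeta)>\beta$ forces $2\pi j/d$ into one of two arcs of length $2\pi/\sqrt{d\beta}$, and each arc contains at most $1+\sqrt{d/\beta}$ of these points. This proves (a).

The first three bounds in (b) follow from $|c_{jr}|\le1$, $|x^r|\le e$ and $|e^{-rt}-1|\le2|r|t$. For the last one, note that $h_j(\zeta)$ is purely imaginary and that $\frac{\partial}{\partial t}h_j(e^{-t}\zeta)=1-F_j(e^{-t}\zeta)$, and integrate the third bound.
\end{proof}

\subsection{Symmetric transfer functions}

Fix an integer $p\ge2$ and a number $\kappa\ge16$. Set
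\[
\ell:=p\kappa\ge32,\qquad L:=\ell^{9p}\ge\ell^{18},\qquad \mu:=L^{-2},\qquad d:=\lceil L^6\rceil .
\]

\begin{theorem}\label{thm:twolevel}
There are lists $\mathcal V_0,\dots,\mathcal V_d$, each of at most $L$ unit vectors in $\R^p$ and depending only on $p$ and $\kappa$, with the following property. If $Z=Z^\sT\in\mathcal{RH}^{p\times p}$ satisfies $\|Z\|\le\kappa$ and $\sym Z\ge(2/\kappa)I$ in $\C_+$, then
\begin{equation}\label{twolevel}
Z=Y_0+\frac1d\sum_{j=1}^dY_j^{-1},\qquad Y_j=\mu I+\sum_{v\in\mathcal V_j}g_{jv}\,vv^\sT\quad(j=0,\dots,d),
\end{equation}
where the scalar functions $g_{jv}\in\mathcal{RH}$ satisfy
\begin{equation}\label{gbounds}
\re g_{jv}\ge\mu,\qquad|g_{jv}|\le L^{22}
\end{equation}
in $\C_+$. Their degrees are at most $c(p,\kappa)\deg Z$.
\end{theorem}
\begin{proof}
All estimates are made at an arbitrary point of the imaginary axis. Put
\[
\sigma:=\ell^{-6},\qquad\tau:=\frac{\mu}{3d^2\ell^2},\qquad Y:=(Z-\kappa^{-1}I)^{-1}.
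\]
The function $Y^{-1}$ has Hermitian part at least $\kappa^{-1}I$. It has norm at most $\kappa$, because $Y^{-\sH}Y^{-1}=Z^\sH Z-2\kappa^{-1}\sym Z+\kappa^{-2}I\le Z^\sH Z$. Hence $Y$ is symmetric, and
\begin{equation}\label{Ybounds}
\|Y\|\le\kappa,\qquad\|Y^{-1}\|\le\kappa,\qquad\re Y\ge\kappa^{-3}I .
\end{equation}

\emph{Step 1: fixed directions.} Let $v_1,\dots,v_q$ be an $\ell^{-8}$-net of the unit sphere of $\R^p$ with $q\le(3\ell^8)^p\le L/2$. Let $\mathcal C$ be the compact set of real symmetric matrices $H$ with $0\le H\le\kappa I$. Each $H\in\mathcal C$ has trace at most $\ell$. Replacing its eigenvectors by nearby net vectors gives weights $\varphi_k\in[0,\ell]$ with $\|H-\sum_k\varphi_kv_kv_k^\sT\|\le\ell^{-7}$. A partition of unity on $\mathcal C$, subordinate to balls of radius $\ell^{-7}$, makes the weights continuous in $H$ and at most doubles the error. After a small further change we have continuous functions $\varphi_k$ on $\mathcal C$ with
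\begin{equation}\label{weights}
0<\varphi_k(H)<\ell,\qquad\Big\|H-\sum_{k=1}^q\varphi_k(H)v_kv_k^\sT\Big\|<\sigma/2 .
\end{equation}
These inequalities are strict. By the Weierstrass theorem we may therefore assume that each $e^{-2\tau\varphi_k(H)}$ is a real polynomial in the entries of $H$.

Put $\phi_k(\omega):=\varphi_k(\re Y(\imath\omega))$. Then $e^{-2\tau\phi_k}$ is a rational function of $\omega$ that is bounded above and away from zero, and it is even if $\F=\R$. Scalar spectral factorization gives functions $a_k$ with
\begin{equation}\label{outer}
a_k,\ a_k^{-1}\in\mathcal{RH},\qquad|a_k(\imath\omega)|=e^{-\tau\phi_k(\omega)} .
\end{equation}

\emph{Step 2: bounded scalar functions.} For $j=1,\dots,d$ and $k=1,\dots,q$ define in $\mathcal{RH}$
\[
g_{jk}:=\tau^{-1}h_j(a_k)+\ell F_j(a_k)+2\mu,\qquad\psi_j:=\sigma+\ell\sum_{k=1}^qF_j(a_k),
\]
and put $\Delta_j:=Y-\sum_kg_{jk}v_kv_k^\sT$. On the axis write $F_{jk}:=F_j(a_k/|a_k|)\ge0$. Lemma~\ref{lem:fejer}(b) applies with $t=\tau\phi_k\le\tau\ell\le1/d$. Since $3d^2\tau\ell^2=\mu$, it gives
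\begin{align}
\big|\re g_{jk}-\phi_k-(\ell-\phi_k)F_{jk}-2\mu\big|&\le\mu,\nonumber\\
\Big|\psi_j-\sigma-\ell\sum_kF_{jk}\Big|&\le q\mu .\label{psi}
\end{align}
The first estimate shows that $\mu\le\re g_{jk}-\phi_k\le\ell F_{jk}+3\mu$. In particular $\re g_{jk}\ge\mu$. With (\ref{weights}) it also yields
\[
\|\re\Delta_j\|\le\sigma/2+\ell\sum_kF_{jk}+3q\mu .
\]
Comparing with (\ref{psi}), we find
\begin{equation}\label{dominate}
\re\psi_j-\|\re\Delta_j\|\ge\sigma/2-4q\mu\ge\sigma/2-2/L\ge\mu .
\end{equation}
Now define
\begin{equation}\label{Yj}
Y_j:=Y+(p\psi_j+\mu)I=\mu I+\sum_kg_{jk}v_kv_k^\sT+(\Delta_j+p\psi_jI).
\end{equation}
Expanding the last bracket by Lemma~\ref{lem:polar} puts $Y_j$ in the form (\ref{twolevel}), with $q+p^2\le L$ fixed directions. By (\ref{dominate}), all coefficients have real part at least $\mu$. Using $d\le2L^6$ we get
\[
|g_{jk}|\le18d^3\ell^2L^2+6d\ell+2\mu\le150\,\ell^2L^{20}\le L^{21}/2 .
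\]
Hence $\|\Delta_j\|\le\kappa+L^{22}/4$. Also $|\psi_j|\le1+6d\ell q\le L^8$. So (\ref{gbounds}) holds for $j\ge1$.

\emph{Step 3: averaging the inverses.} Since $\re\psi_j>0$, (\ref{Ybounds}) and (\ref{Yj}) give $\|Y_j^{-1}\|\le\kappa^3$. Therefore
\begin{equation}\label{saturate}
\|Y^{-1}-Y_j^{-1}\|\le\min\{\kappa+\kappa^3,\ \kappa^4|p\psi_j+\mu|\}.
\end{equation}
Fix a frequency, and call $j$ \emph{good} if $F_{jk}\le\mu$ for all $k$. For good $j$, (\ref{psi}) gives $|\psi_j|\le\sigma+(\ell+1)q\mu\le2\sigma$. So (\ref{saturate}) is at most $3p\kappa^4\sigma\le\ell^{-2}$. For the other $j$ it is at most $\ell^3$. By Lemma~\ref{lem:fejer}(a), their proportion is at most
\[
q\Big(\frac2d+\frac2{\sqrt{d\mu}}\Big)\le\frac{4q}{L^2}\le\frac4L .
\]
It follows that the symmetric function $\Delta_0:=Y^{-1}-\frac1d\sum_{j=1}^dY_j^{-1}$ satisfies, at every frequency,
\[
\|\Delta_0\|\le\ell^{-2}+4\ell^3/L\le1/(2\ell).
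\]

\emph{Step 4: the remainder.} With the constant $\psi_0:=1/\ell-\mu/p$, put
\[
Y_0:=Z-\frac1d\sum_{j=1}^dY_j^{-1}=\kappa^{-1}I+\Delta_0=\mu I+(\Delta_0+p\psi_0I).
\]
Since $\psi_0-\|\Delta_0\|\ge\mu$ and $\psi_0+\|\Delta_0\|\le1$, Lemma~\ref{lem:polar} shows that $Y_0$ has the required form.

Finally, the polynomials in Step~1 depend only on $p$ and $\kappa$, so $\deg a_k$ is at most a constant times $\deg Z$. Every coefficient is a fixed rational expression in the $a_k$ and the entries of $Z$. This gives the degree bound.
\end{proof}

\subsection{General transfer functions}

For $\T\in\PP(m,\delta)$ we use the scattering function
\begin{equation}\label{scatter}
S:=(I-\T_0)(I+\T_0)^{-1},\qquad\T_0:=\T-\tfrac\delta2I .
\end{equation}
It has the same degree as $\T$, and $\T_0=(I-S)(I+S)^{-1}$. If $w=(I+\T_0)a$, then $\|w\|\le2\|a\|$, and so
\[
\|Sw\|^2=\|w\|^2-4\re(a^\sH\T_0a)\le(1-\delta/2)\|w\|^2 .
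\]
Thus the supremum of $\|S\|$ over $\C_+$ is strictly less than $r:=1-\delta/4$.

\medskip\noindent{\bf Proof of Theorem~\ref{thm:junction}:}
We embed $S$ in a symmetric function by putting
\begin{equation}\label{double}
\hat S:=\begin{bmatrix}0&S^\sT\\S&0\end{bmatrix},\qquad Z:=(I+\hat S)(I-\hat S)^{-1}.
\end{equation}
Then $Z=Z^\sT$ and $\|\hat S\|\le r$. Hence $\|Z\|\le\frac{1+r}{1-r}\le8/\delta$ and $\sym Z\ge\frac{1-r}{1+r}I\ge\frac\delta8I$. So Theorem~\ref{thm:twolevel} applies with $p=2m$ and $\kappa=16/\delta$, that is, with $\ell=32m/\delta$.

Consider the real matrix
\[
\Gamma_0:=\begin{bmatrix}I_m&-2I_m&-2I_m\\0&I_m&0\\0&2I_m&I_m\end{bmatrix},\qquad
\sym\Gamma_0=\begin{bmatrix}I_m\\-I_m\\-I_m\end{bmatrix}\begin{bmatrix}I_m\\-I_m\\-I_m\end{bmatrix}^\sT\ge0 .
\]
For $u\in\C^m$ let $a:=(I+S)^{-1}u$. Then $Z\left[\begin{smallmatrix}a\\-Sa\end{smallmatrix}\right]=\left[\begin{smallmatrix}a\\Sa\end{smallmatrix}\right]$, and therefore
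\[
\Big(\Gamma_0+\diag(Z,\tfrac\delta2I_m)\Big)\begin{bmatrix}a\\-Sa\\u\end{bmatrix}=\begin{bmatrix}0\\0\\\T u\end{bmatrix}.
\]
The leading $2m\times2m$ block has positive definite Hermitian part. So $\T$ is the Schur complement of that block in $\Gamma_0+\diag(Z,\frac\delta2I_m)$.

We now encode (\ref{twolevel}). Put $\nu:=L^{-46}$. By (\ref{gbounds}), $\re(1/g_{jv})\ge\mu/L^{44}=\nu$, so $f_{jv}:=1/g_{jv}-\nu$ is positive real. The indices of $\Gamma$ consist of scalars $\xi_{jv}$ for $j=0,\dots,d$ and $v\in\mathcal V_j$, groups $x_0,\dots,x_d$ of size $p$, and the ports $u$. The matrix $\Gamma$ is the sum of the following terms:
\begin{itemize}
\item the diagonal matrix with $\nu$ at each $\xi_{jv}$, $\mu I$ at each $x_j$, and $\frac\delta2I$ at $u$;
\item the matrix $\Gamma_0$, placed at $(x_0,u)$;
\item the skew-symmetric matrix whose blocks are $v$ at $(x_j,\xi_{jv})$ and $d^{-1/2}I$ at $(x_0,x_j)$ for $j\ge1$, with their negative transposes opposite.
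\end{itemize}
We terminate $\xi_{jv}$ with $f_{jv}$, and the indices in the groups $x_j$ with the zero function. Eliminating the $\xi_{jv}$ turns the diagonal term $\mu I$ at $x_j$ into $Y_j$. Eliminating $x_1,\dots,x_d$ then turns $Y_0$ into $Z$. What remains is $\Gamma_0+\diag(Z,\frac\delta2I_m)$, which proves (\ref{lft}).

By construction $\sym\Gamma\ge\nu I$. The size of $\Gamma$ is at most $(d+1)(L+p)+m\le5L^7$, and its entries are at most $2$ in modulus. Hence
\[
\frac{\lambda_{\min}(\sym\Gamma)}{3\,\||\Gamma|\|}\ge\frac{L^{-53}}{30}\ge L^{-54}=\ell^{-972m}\ge\varepsilon_0(m,\delta).\eqno\Box
\]

\section{The componentwise passivity radius}\label{sec:radius}

\subsection{Junctions with trees attached}

Errors on the edges of a tree can be scaled away, and errors in a junction are absorbed by its dissipation. We say that $\M$ is in \emph{junction form} if
\[
\Sys(s)=\Gamma+\J+\diag(e_is+c_i),\qquad e_i\ge0,\quad\re c_i\ge0,
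\]
and the following conditions hold for an index set $\mathcal I$ that contains the ports.
\begin{itemize}
\item[(i)] The constant matrix $\Gamma$ vanishes outside $\mathcal I\times\mathcal I$ and has a real diagonal.
\item[(ii)] The matrix $\J$ is real and skew-symmetric, $\Gamma_{ij}=0$ whenever $\J_{ij}\ne0$, and the graph of $\J$ is a forest. Each of its trees, isolated vertices included, contains either exactly one index of $\mathcal I$, or exactly two that are adjacent and are not ports.
\item[(iii)] We have $e_i+\re c_i>0$ at every leaf outside $\mathcal I$.
\end{itemize}

\begin{lemma}\label{lem:robust}
Let $\M$ be in junction form. If $\sym\Gamma\ge\nu I$ on $\mathcal I$ with $\nu>0$, then $\M$ is robustly pH at level $\nu/(3\||\Gamma|\|)$. If $\Gamma=0$ and $\mathcal I$ is a single port, then $\M$ is robustly pH at level $1$.
\end{lemma}
\begin{proof}
By (i) and (ii), an $\varepsilon$-perturbation has the form $\tilde\Gamma+\tilde\J+\diag(\tilde e_is+\tilde c_i)$. Here $|\tilde\Gamma-\Gamma|\le\varepsilon|\Gamma|$ and $\tilde\J_{ij}=t_{ij}\J_{ij}$ with $|t_{ij}-1|\le\varepsilon$, while $\tilde e_i$ and $\re\tilde c_i$ have the same signs as before.

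Put $q_i:=1/t_{ij}$ if $i\in\mathcal I$ has a neighbor $j\in\mathcal I$ in the forest, and $q_i:=1$ for all other $i\in\mathcal I$. Extend $q$ along the trees by the rule $q_jt_{ji}=q_it_{ij}$. Then $\hat Q:=\diag(q_i)$ is positive and has the form $\diag(Q,I_m)$, and $\hat Q\tilde\J$ is skew-symmetric.

In the first case let $\varepsilon<\nu/(3\||\Gamma|\|)\le1/3$. Then
\[
|\hat Q\tilde\Gamma-\Gamma|\le\frac{2\varepsilon}{1-\varepsilon}|\Gamma|\le3\varepsilon|\Gamma| ,
\]
so $\sym(\hat Q\tilde\Gamma)$ is positive definite on $\mathcal I$. In the second case $\hat Q\tilde\Gamma=0$. In both cases the perturbed model satisfies (\ref{pH}).

For $s\in\C_+$, eliminate the indices outside $\mathcal I$ from the scaled matrix as in (\ref{pivot}). By (iii), all pivots have positive real part. In the second case this already shows that the perturbed $sE-A$ is invertible. In the first case the matrix remaining on $\mathcal I$ has positive definite Hermitian part, so its principal submatrices are invertible, and the same conclusion follows.
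\end{proof}

\subsection{A radius independent of the dynamics}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Every $\T\in\PP(m,\delta)$ has a realization over $\F$, with diagonal $E\ge0$, that is robustly pH at level $\varepsilon_0(m,\delta)$. If $\F=\C$, its dimension is at most $c(m,\delta)(n+1)$.
\end{theorem}
\begin{proof}
Take $\Gamma$ and $f_1,\dots,f_M$ from Theorem~\ref{thm:junction}. By Lemma~\ref{lem:tree}, each $f_i$ is the value of a tree pencil. Add these pencils to $\Gamma$, identifying the root of the $i$th tree with the $i$th index of $\Gamma$. The result is in junction form, and by (\ref{lft}) it realizes $\T$. Now apply (\ref{strict}) and Lemma~\ref{lem:robust}. For $\F=\C$ the dimension is at most $M+2\sum_i\deg f_i$.
\end{proof}

For $\F=\R$, the Bott--Duffin trees give only a bound on the dimension that is exponential in $n$.

For a single port no junction is needed, and classical synthesis gives the largest possible radius. This includes systems for which the KYP inequality has no strict solution.

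\begin{theorem}\label{thm:one}
Every scalar positive-real function has a realization over $\F$ that is robustly pH at level $1$. If $\F=\C$, one can achieve $N\le2n+1$ and $\rank E\le n$.
\end{theorem}
\begin{proof}
For constant $\T$ take $D=\T$. Otherwise take a tree pencil with value $1/\T$, attach the port as a new root, and apply Lemma~\ref{lem:robust}.
\end{proof}

\subsection{Realizations with $n$ storage elements}

For systems of moderate degree, a cascade of the type used in \cite{DepD80} gives a much better bound than (\ref{eps0}), and it needs no redundant storage elements.

\begin{theorem}\label{thm:minimal}
Every $\T\in\PP(m,\delta)$ has a realization over $\F$ with diagonal $E\ge0$, $\rank E=n$ and $N\le n+2m(n+1)$ that is robustly pH at level $\delta/(700(n+1)\sqrt m)$.
\end{theorem}
\begin{proof}
Let $S$ and $r$ be as in (\ref{scatter}). The function $S/r$ has degree $n$ and supremum norm less than $1$. By Darlington embedding \cite{AndV73}, it is the leading $m\times m$ block of a $2m\times2m$ function
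\[
U\big(I-B_0^\sH(sI_n-A_0)^{-1}B_0\big)
\]
over $\F$, where $U$ is unitary, $A_0$ is asymptotically stable, and $A_0+A_0^\sH+B_0B_0^\sH=0$.

Bring $A_0$ to lower triangular Schur form, with $2\times2$ blocks allowed if $\F=\R$. Its blocks below the diagonal are then $-B_kB_l^\sH$, where $B_k$ is the $k$th block row of $B_0$. So the function factors as $U\Theta_t\cdots\Theta_1$ with $t\le n$ and
\[
\Theta_k=I-B_k^\sH(sI+J_k+\tfrac12B_kB_k^\sH)^{-1}B_k,\qquad J_k=-J_k^\sH .
\]
Use the singular value decomposition of $B_k$ to rotate the state of the block, and then scale it diagonally. With a new skew-Hermitian $J_k$ this gives
\[
\Theta_k=I-2V_k(sE_k+J_k+V_k^\sH V_k)^{-1}V_k^\sH ,
\]
where $E_k>0$ is diagonal and the nonzero columns of $V_k$ are orthonormal. By stability, $V_k\ne0$, and $J_k\ne0$ if $V_k$ has a zero column.

Put $\alpha:=\delta/(4n+4)$ and $C_0:=(1+\alpha)^{t+1}r\,[\,I_m\ \ 0\,]\,U$. Then $\|C_0\|\le e^{\delta/4}r\le1$. With $w_0:=\left[\begin{smallmatrix}x\\0\end{smallmatrix}\right]$, let the block rows of $\Sys(s)$ for the variables $x,\xi_k,w_k,z,u$ be given by
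\begin{align*}
0&=x+z-\sqrt2\,u,\\
0&=(sE_k+J_k+V_k^\sH V_k)\xi_k-\sqrt2\,V_k^\sH w_{k-1},&&k=1,\dots,t,\\
0&=(1+\alpha)w_k-w_{k-1}+\sqrt2\,V_k\xi_k,&&k=1,\dots,t,\\
0&=(1+\alpha)z-C_0w_t,\\
y&=(1+\delta/2)u-\sqrt2\,z .
\end{align*}
These equations give $(1+\alpha)w_k=\Theta_kw_{k-1}$ and $z=Sx$, and hence $y=\T u$.

Let $\Gamma$ be the coefficient matrix without the terms $sE_k+J_k$. Let $\mathcal I$ contain all indices except the components of $\xi_k$ that belong to zero columns of $V_k$. Then the model is in junction form. Put $\eta_0:=x+z-\sqrt2u$ and $\eta_k:=w_k-w_{k-1}+\sqrt2V_k\xi_k$. The contributions of the rows to the quadratic form of $\sym\Gamma$ are as follows:
\[
\begin{array}{ll}
x\mbox{ and }u:&\frac12\|\eta_0\|^2+\frac12\|x\|^2-\frac12\|z\|^2+\frac\delta2\|u\|^2,\\[1mm]
\xi_k\mbox{ and }w_k:&\frac12\|\eta_k\|^2+(\frac12+\alpha)\|w_k\|^2-\frac12\|w_{k-1}\|^2,\\[1mm]
z:&\mbox{at least }(\frac12+\alpha)\|z\|^2-\frac12\|w_t\|^2 .
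\end{array}
\]
The sum telescopes and is at least $\alpha\Omega$, where
\[
\Omega:=\sum_{k\ge0}\|\eta_k\|^2+\sum_{k\ge1}\|w_k\|^2+\|z\|^2+\|u\|^2 .
\]
By the Cauchy--Schwarz inequality,
\begin{align*}
\|x\|^2&\le4(\|\eta_0\|^2+\|z\|^2+\|u\|^2),\\
\|V_k\xi_k\|^2&\le\tfrac32(\|\eta_k\|^2+\|w_k\|^2+\|w_{k-1}\|^2).
\end{align*}
So the squared norm of all variables in $\mathcal I$ is at most $11\Omega$, and $\sym\Gamma\ge(\alpha/11)I$ on $\mathcal I$.

Frobenius norms give $\||V_k|\|\le\sqrt2$ and $\||C_0|\|\le\sqrt m$. Thus the norms of the blocks in any block row or block column of $|\Gamma|$ add up to at most $5\sqrt m$, and $\||\Gamma|\|\le5\sqrt m$. Lemma~\ref{lem:robust} gives the level $\delta/(660(n+1)\sqrt m)$.
\end{proof}

\subsection{An upper bound}

With several ports, the radius is limited by how efficiently power is transferred between them.

\begin{theorem}\label{thm:upper}
Let $\M$ be any realization of a positive-real $\T$. For $s\in\C_+$ and $u\in\C^m$ put $P_i:=\re(\bar u_i(\T(s)u)_i)$. If not all $P_i$ vanish, then
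\[
\rho_\M\le\sum_iP_i\Big/\sum_i|P_i| .
\]
For $m\ge2$, the class $\PP(m,\delta)$ contains a function all of whose realizations have $\rho_\M\le\sqrt2\,\delta$.
\end{theorem}
\begin{proof}
Multiply the $i$th row of $[\,C\ \ D\,]$ by $1-\varepsilon\,\mathrm{sign}P_i$. This changes $\re(u^\sH\T(s)u)$ into $\sum_iP_i-\varepsilon\sum_i|P_i|$, which proves the first claim.

The second claim is trivial for $\delta>1/\sqrt2$. Otherwise let $b:=\sqrt{1-\delta^2}$, $\T:=\diag\big(\left[\begin{smallmatrix}\delta&b\\-b&\delta\end{smallmatrix}\right],I_{m-2}\big)$ and $u:={\bf e}_1+{\bf e}_2$. Then $P_1=\delta+b$ and $P_2=\delta-b$, so $\rho_\M\le\delta/b\le\sqrt2\,\delta$.
\end{proof}

For $m\ge2$, the best radius that can be guaranteed on all of $\PP(m,\delta)$ therefore lies between $\varepsilon_0(m,\delta)$ and $\sqrt2\,\delta$. For bounded $n$ and $m$, the order $\delta$ in Theorem~\ref{thm:minimal} is optimal.

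\section{Other consequences}\label{sec:other}

The decomposition (\ref{twolevel}) also shows that scalar contractivity estimates imply matrix ones in a stable way. A closed unital subalgebra $\mathcal A$ of $C(X)$, with $X$ compact, is \emph{logmodular} if the functions $\log|a|$, with $a$ invertible in $\mathcal A$, are dense in the real continuous functions on $X$. The disc algebra and $H^\infty$ are examples.

\begin{theorem}\label{thm:vN}
Let $\mathcal A$ be logmodular, and let $\Pi$ be a unital homomorphism from $\mathcal A$ to the bounded operators on a Hilbert space. If $\|\Pi\|\le1+\varepsilon_0(m,\delta)$, then
\[
\big\|[\Pi(S_{ij})]\big\|\le(1-\delta/4)^{-1}\sup_X\|S\|\qquad\mbox{for all }S\in\mathcal A^{m\times m}.
\]
In particular, if $\Pi$ is contractive, then it is completely contractive.
\end{theorem}
\begin{proof}
Apart from the degree bound, the proof of Theorem~\ref{thm:twolevel} consists of pointwise estimates and uses two properties of the algebra. First, matrices with uniformly positive Hermitian part must be invertible. In $\mathcal A$ this follows from the Neumann series. Second, there must be invertible elements $a_k$ as in (\ref{outer}). Since the inequalities (\ref{weights}) are strict, it suffices that $\phi_k:=-\tau^{-1}\log|a_k|$ be uniformly close to $\varphi_k(\re Y)$, and logmodularity provides this. So (\ref{twolevel}) and (\ref{gbounds}) hold over $\mathcal A$.

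Let $\sup\|S\|\le1-\delta/4$, define $Z$ by (\ref{double}), and decompose it with $p=2m$ and $\kappa=16/\delta$. By (\ref{gbounds}),
\[
|1-L^{-46}g_{jv}|^2\le1-2L^{-48}+L^{-48}=1-L^{-48}.
\]
Since $\varepsilon_0\le L^{-48}/2$, we get $\|I-L^{-46}\Pi(g_{jv})\|\le1$, and hence $\sym\Pi(g_{jv})\ge0$. Apply $\Pi$ entrywise to (\ref{twolevel}). Each $\Pi(Y_j)$ has positive definite Hermitian part, so $\sym\Pi(Z)\ge0$. This is equivalent to $\|\Pi(\hat S)\|\le1$, and $\Pi(S)$ is a block of $\Pi(\hat S)$. For the last claim let $\delta\to0$.
\end{proof}

\begin{remark}{\rm
Whether contractive representations of logmodular algebras are completely contractive is the question studied by Paulsen and Raghupathi \cite{PauR11}. Extending \cite{FoiS68}, they obtained the conclusion for $2$-contractive representations. We record it here as a by-product, without a claim of priority. For the disc algebra, Theorem~\ref{thm:vN} says that von Neumann's inequality with a constant close to $1$ implies its $m\times m$ version with a constant close to $1$. Some dependence on $m$ is unavoidable, as one sees by scaling down the off-diagonal block in Pisier's example \cite{Pis97}.}
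\end{remark}

\section{Examples}\label{sec:ex}

We first consider the real one-port
\[
\T(s)=\frac{2s^2+s+1}{s^2+s+2},\qquad\re\T(\imath\omega)=\frac{2(1-\omega^2)^2}{(2-\omega^2)^2+\omega^2}.
\]
Every standard realization, of any dimension, has $D=2$, and any decrease of $D$ makes $\re\T(\imath)$ negative. So its normwise and componentwise radii are both zero. The Bott--Duffin expansion
\[
\T=\frac1{s+g}+\frac1{1/s+1/g},\qquad g=2+\frac2{s+1/s},
\]
gives a real tree realization with six storage elements and $\rho_\M=1$. Over $\C$ two storage elements suffice, since
\[
\T=\imath+\cfrac1{\cfrac1{3s-3\imath}+\cfrac\imath3+\cfrac1{\cfrac{9+3\imath}4+\cfrac1{\frac23s+\frac23\imath}}}\ .
\]

As a second example, let $\Theta\in\mathcal{RH}^{m\times m}$ be unitary on the imaginary axis, and put $\T:=(2I+\Theta)/3\in\PP(m,1/3)$. The degree and the stable poles of $\Theta$ can be prescribed freely. So the bound (\ref{normwise}) for the relative normwise radius can be made arbitrarily small, already for $n=2$. Regardless of the poles, Theorem~\ref{thm:minimal} gives a componentwise radius of at least $1/(2100(n+1)\sqrt m)$. Theorem~\ref{thm:main} gives one of at least $\varepsilon_0(m,1/3)$ for the whole family.

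\section{Conclusion}\label{sec:concl}

For bounded, uniformly strictly passive systems, the relative precision needed to preserve passivity can be bounded in terms of the number of ports and the margin $\delta$ alone. The representations that achieve this are non-minimal pH descriptor systems, consisting of one fixed dissipative junction with trees attached.

Several questions remain open. The gap between $\varepsilon_0(m,\delta)$ and $\sqrt2\,\delta$ is large, and we do not know whether a bound polynomial in $\delta/m$ holds. We also do not know whether a radius independent of $n$ can be reached with $\rank E=n$, or by real realizations of dimension linear in $n$. Finally, for multiports that are passive but not strictly passive, Theorem~\ref{thm:upper} gives a necessary condition for a positive radius, but we have no characterization.

\end{document}
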